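\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,algorithm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\bx}{\bm{x}}
\newcommand{\bd}{\bm{d}}
\newcommand{\bg}{\bm{g}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bs}{\bm{s}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bD}{\bm{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\|#1\|_2}

\title{A Short Proof of Almost-Sure Convergence\\
for the MpSub Trust-Region Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\texttt{MpSub} is a derivative-free trust-region method that searches along
one momentum direction and $p-1$ unorthogonalized Gaussian directions. Wang,
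Yao, and Xie proved that, with a safeguarded radius update, its iterates
satisfy $\norm{\nabla f(\bx_k)}\to0$ almost surely whenever $f$ is bounded
below and has a Lipschitz gradient. Their argument first finds a good
subsequence and then excludes oscillations of the gradient norm. We prove the
same theorem, under the same hypotheses, without either stage. The quantity
$\norm{\nabla f(\bx_k)}^3/\Delta_k$, where $\Delta_k$ is the radius, contracts
in expectation at every iteration, up to an error of order $\Delta_k^2$.
Summing this inequality gives the result. The proof is self-contained and uses
no martingale theorem, law of large numbers, or stopping time. It also gives
the stronger conclusion $\E\sum_k\norm{\nabla f(\bx_k)}^2<\infty$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Random subspaces make derivative-free trust-region methods affordable in high
dimension, because a model in a few variables needs only a few function values.
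Wang, Yao, and Xie \cite{mpsub} proposed such a method, \texttt{MpSub}, for
fine-tuning language models. Their main theorem states that, on a smooth
deterministic objective, the whole sequence of gradients tends to zero with
probability one.

The difficulty is that a random subspace can be almost orthogonal to the
gradient, so the radius can shrink far from any stationary point. The standard
treatment is due to Bandeira, Scheinberg, and Vicente \cite{bsv}. One compares
$\log\Delta_k$ with a random walk to obtain
$\liminf_k\norm{\nabla f(\bx_k)}=0$. One then shows that the radii are summable
over the iterations with gradient norm above $\varepsilon$, and deduces that
this norm climbs from $\varepsilon$ to $2\varepsilon$ only finitely often. The
same scheme is used in \cite{cms}, in \cite[Section~5.4]{dsc}, and in
\cite{mpsub}, where unbounded Gaussian directions make a further step
necessary. The pathwise analysis of \cite{scd} uses the Borel--Cantelli lemma
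in place of the random walk, but obtains convergence of the whole sequence by
letting the subspace dimension grow.

A shorter route is known for some methods that tie the step size closely to the
gradient: one sums the squared gradient norms. This is done in \cite{rb} for
deterministic trust regions with a gradient-scaled radius, and in \cite{dll}
for a derivative-free line search with noisy values. In \texttt{MpSub}, a run
of poor subspaces can make the radius much smaller than the gradient, and this
effect has to be controlled.

The closest arguments to the one given here are two geometric drift
inequalities, in the sense of Markov chain stability theory \cite{mt}. Auger
and Hansen \cite{ah} study the $(1+1)$ evolution strategy on positively
homogeneous functions. They normalize the iterate by the step size and verify a
drift condition by computing the limit of an expected one-step ratio. We use
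the same device. Dzahini, Shashaani, and Cartis \cite[Lemma~2.2]{dsc} prove a
contraction for powers of $\varepsilon/\Delta_k$ in order to bound sample
complexity. There $\varepsilon$ is a fixed tolerance, and the process is
stopped when the gradient first becomes small.

We normalize by the current gradient norm instead of a tolerance, and weight by
the squared radius:
\begin{equation}
\label{eq:potential}
r_k=\frac{\norm{\nabla f(\bx_k)}}{\Delta_k},
\qquad
W_k=\Delta_k^2\,r_k^3=\frac{\norm{\nabla f(\bx_k)}^3}{\Delta_k}.
\end{equation}
When $r_k$ is large, one step barely changes the gradient in relative terms and
the radius very probably expands, so $W_k$ contracts. When $r_k$ is moderate,
$W_{k+1}$ is of order $\Delta_k^2$ on average, and these terms are summable.
Hence $\sum_kW_k$ has finite expectation, which forces the gradients to zero.
The proof below makes this precise with two standard deterministic lemmas and
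one application of dominated convergence. No result from the papers above is
assumed.

\section{MpSub}
\label{sec:method}

The problem is to minimize $f:\mathbb R^n\to\mathbb R$ from function values.
Algorithm~\ref{alg:mpsub} is the method analyzed in \cite[Section~3]{mpsub},
that is, \texttt{MpSub} with the safeguarded radius update and
$\Delta_{\min}=0$. The vectors $\bz_{k,i}\sim\mathcal N(\bm0,\bm I_n)$, for
$k\ge0$ and $1\le i\le p$, are independent. We draw $\bz_{k,1}$ even when it is
not used, which does not affect the law of the iterates.

\begin{algorithm}[ht]
\caption{\texttt{MpSub} with the safeguarded radius update \cite{mpsub}}
\label{alg:mpsub}
\smallskip
Fix $\bx_0\in\mathbb R^n$, an integer $p\ge2$, and constants
$0<\Delta_0\le\Delta_{\max}$, $0<\gamma_1<1<\gamma_2$, $\eta\in(0,1)$,
$\kappa>0$. Put $\bm m_0=\bm0$. For $k=0,1,2,\ldots$:
\begin{enumerate}
\item \textbf{Frame.} Let $\bd_{k,i}=\bz_{k,i}/\sqrt n$ for $1\le i\le p$,
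except that $\bd_{k,1}=\bm m_k/\norm{\bm m_k}$ when $\bm m_k\ne\bm0$. Let
$\bD_k=[\bd_{k,1},\ldots,\bd_{k,p}]$.
\item \textbf{Model.} Let $\bg_k\in\mathbb R^p$ have entries
\[
g_{k,i}=\frac{f(\bx_k+\Delta_k\bd_{k,i})-f(\bx_k-\Delta_k\bd_{k,i})}{2\Delta_k}.
\]
\item \textbf{Trial step.} If $\bg_k\ne\bm0$, let
\[
\bs_k=-\Delta_k\frac{\bg_k}{\norm{\bg_k}},\qquad
\bx_k^+=\bx_k+\bD_k\bs_k,\qquad
\rho_k=\frac{f(\bx_k)-f(\bx_k^+)}{\Delta_k\norm{\bg_k}}.
\]
\item \textbf{Acceptance.} If $\bg_k\ne\bm0$ and $f(\bx_k^+)<f(\bx_k)$, let
$\bx_{k+1}=\bx_k^+$ and $\bm m_{k+1}=\bx_k^+-\bx_k$. Otherwise let
$\bx_{k+1}=\bx_k$ and $\bm m_{k+1}=\bm m_k$.
\item \textbf{Radius.} Call the iteration \emph{successful} if
$\norm{\bg_k}\ge\kappa\Delta_k$ and $\rho_k\ge\eta$. In that case let
$\Delta_{k+1}=\min\{\gamma_2\Delta_k,\Delta_{\max}\}$. Otherwise let
$\Delta_{k+1}=\gamma_1\Delta_k$.
\end{enumerate}
\end{algorithm}

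By construction, $f(\bx_k)$ is nonincreasing,
$0<\Delta_k\le\Delta_{\max}$, and $\Delta_{k+1}\ge\gamma_1\Delta_k$. A
successful iteration has $\rho_k>0$, so its trial point is accepted and
\begin{equation}
\label{eq:success}
f(\bx_k)-f(\bx_{k+1})\ \ge\ \eta\Delta_k\norm{\bg_k}\ \ge\ \eta\kappa\Delta_k^2 .
\end{equation}
We measure the size of the frame by
\[
b_k=\Bigl(1+\frac1n\sum_{i=1}^p\norm{\bz_{k,i}}^2\Bigr)^{1/2}\ge1 .
\]
With or without momentum, $\sum_i\norm{\bd_{k,i}}^2\le b_k^2$. Thus
$\norm{\bD_k}\le b_k$, and every trial step has length at most $b_k\Delta_k$.

\section{Theoretical Analysis}
\label{sec:analysis}

The following hypothesis, which is that of \cite{mpsub}, is in force throughout
this section.

\begin{assumption}
\label{ass:smooth}
The function $f$ is differentiable on $\mathbb R^n$, $\nabla f$ is
$L$-Lipschitz, and $\inf f>-\infty$.
\end{assumption}

Write $F=f(\bx_0)-\inf f$. Integrating $\nabla f$ along a segment gives the
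usual bound
\begin{equation}
\label{eq:taylor}
\bigl|f(\bx+\bm h)-f(\bx)-\nabla f(\bx)^\top\bm h\bigr|\le\tfrac L2\norm{\bm h}^2 .
\end{equation}

\subsection{Finite differences and the radius}

The two lemmas of this subsection hold for every realization of the directions.
The first condenses the finite-difference and decrease estimates of
\cite{mpsub}, and also accounts for the cap $\Delta_{\max}$.

\begin{lemma}[Failure to expand]
\label{lem:expand}
Let $c=\kappa+\dfrac{2L}{1-\eta}+\dfrac{\gamma_2^2F}{\eta\Delta_{\max}^2}$. If
$\Delta_{k+1}\ne\gamma_2\Delta_k$, then
\[
\norm{\bD_k^\top\nabla f(\bx_k)}\le c\,b_k^2\Delta_k .
\]
\end{lemma}

\begin{proof}
Taking $\bm h=\pm\Delta_k\bd_{k,i}$ in \eqref{eq:taylor} gives
$|g_{k,i}-\nabla f(\bx_k)^\top\bd_{k,i}|\le\frac L2\Delta_k\norm{\bd_{k,i}}^2$.
Adding over $i$, we get
\begin{equation}
\label{eq:fd}
\norm{\bg_k-\bD_k^\top\nabla f(\bx_k)}\le\tfrac L2b_k^2\Delta_k .
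\end{equation}
If $\Delta_{k+1}\ne\gamma_2\Delta_k$, one of three cases occurs.
\begin{enumerate}
\item[(i)] $\norm{\bg_k}<\kappa\Delta_k$. This includes $\bg_k=\bm0$.
\item[(ii)] $\bg_k\ne\bm0$ and $\rho_k<\eta$. By \eqref{eq:taylor} and
\eqref{eq:fd},
\begin{align*}
\eta\Delta_k\norm{\bg_k}>f(\bx_k)-f(\bx_k^+)
&\ge-\nabla f(\bx_k)^\top\bD_k\bs_k-\tfrac L2b_k^2\Delta_k^2\\
&\ge\Delta_k\norm{\bg_k}-Lb_k^2\Delta_k^2 ,
\end{align*}
so $\norm{\bg_k}\le Lb_k^2\Delta_k/(1-\eta)$.
\item[(iii)] The iteration is successful and
$\gamma_2\Delta_k>\Delta_{\max}$. By \eqref{eq:success},
$\norm{\bg_k}\le F/(\eta\Delta_k)\le\gamma_2^2F\Delta_k/(\eta\Delta_{\max}^2)$.
\end{enumerate}
In each case, add \eqref{eq:fd} to the bound on $\norm{\bg_k}$ and use
$b_k\ge1$.
\end{proof}

The second lemma is also in \cite{mpsub}; bounds of this kind appear earlier in
\cite{grvz15,grvz18}.

\begin{lemma}[Square-summable radii]
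\label{lem:radii}
We have
\[
\sum_{k=0}^\infty\Delta_k^2\le
S:=\frac{\Delta_0^2+\gamma_2^2F/(\eta\kappa)}{1-\gamma_1^2}.
\]
\end{lemma}

\begin{proof}
Every iteration satisfies
\[
\Delta_{k+1}^2\le\gamma_1^2\Delta_k^2
+\frac{\gamma_2^2}{\eta\kappa}\bigl(f(\bx_k)-f(\bx_{k+1})\bigr).
\]
Indeed, both terms on the right are nonnegative. The first suffices on an
unsuccessful iteration, and the second suffices on a successful one by
\eqref{eq:success}. Summing over $k<N$ gives
$\sum_{k\le N}\Delta_k^2\le\Delta_0^2+\gamma_1^2\sum_{k\le N}\Delta_k^2
+\gamma_2^2F/(\eta\kappa)$. Rearrange and let $N\to\infty$.
\end{proof}

\subsection{Global convergence}

Let $\mathcal F_k$ be the $\sigma$-algebra generated by the $\bz_{j,i}$ with
$j<k$. Then $\bx_k$, $\Delta_k$, and the quantities $r_k$ and $W_k$ of
\eqref{eq:potential} are $\mathcal F_k$-measurable.

\begin{proposition}[One-step contraction]
\label{prop:drift}
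There are constants $\theta\in(0,1)$ and $C<\infty$ such that, for all $k\ge0$,
\begin{equation}
\label{eq:drift}
\E[W_{k+1}\mid\mathcal F_k]\le\theta\,W_k+C\Delta_k^2 .
\end{equation}
\end{proposition}

\begin{proof}
Let $\bu_k$ be the unit vector along $\nabla f(\bx_k)$, or the first coordinate
vector $\bm e_1$ if the gradient vanishes. Put
$\xi_k=|\bu_k^\top\bz_{k,2}|/\sqrt n$. The second entry of
$\bD_k^\top\nabla f(\bx_k)$ has absolute value $r_k\xi_k\Delta_k$. So
Lemma~\ref{lem:expand} gives $\Delta_{k+1}=\gamma_2\Delta_k$ unless
$r_k\xi_k\le cb_k^2$. In all cases $\Delta_{k+1}\ge\gamma_1\Delta_k$, and
$\norm{\nabla f(\bx_{k+1})}\le(r_k+Lb_k)\Delta_k$ because the iterate moves by
at most $b_k\Delta_k$. Therefore
\begin{equation}
\label{eq:pathwise}
W_{k+1}\le\Delta_k^2\,(r_k+Lb_k)^3
\Bigl(\frac1{\gamma_2}+\frac1{\gamma_1}\mathbf 1\{r_k\xi_k\le cb_k^2\}\Bigr).
\end{equation}

The vectors $\bz_{k,1},\ldots,\bz_{k,p}$ are independent of $\mathcal F_k$.
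Applying one orthogonal map to all of them changes neither their joint law nor
$b_k$. Hence, given $\mathcal F_k$, the pair $(b_k,\xi_k)$ has the fixed law of
$(b,\xi):=(b_0,|\bm e_1^\top\bz_{0,2}|/\sqrt n)$. Note that $\E b^3<\infty$ and
that $\xi>0$ almost surely. By \eqref{eq:pathwise},
$\E[W_{k+1}\mid\mathcal F_k]\le\Delta_k^2\varphi(r_k)$, where
\[
\varphi(r)=\E\Bigl[(r+Lb)^3
\Bigl(\frac1{\gamma_2}+\frac1{\gamma_1}\mathbf 1\{r\xi\le cb^2\}\Bigr)\Bigr],
\qquad r\ge0 .
\]

Divide the integrand by $r^3$. For $r\ge1$ the quotient is at most
$(2/\gamma_1)(1+Lb)^3$, which is integrable. As $r\to\infty$ it tends to
$1/\gamma_2$ almost surely, since $\xi>0$. By dominated convergence,
\[
\lim_{r\to\infty}\frac{\varphi(r)}{r^3}=\frac1{\gamma_2}<1 .
\]
Fix $\theta\in(1/\gamma_2,1)$ and choose $R>0$ with $\varphi(r)\le\theta r^3$
for $r\ge R$. For $r\le R$ we have
$\varphi(r)\le C:=(2/\gamma_1)\,\E(R+Lb)^3$. Thus
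$\varphi(r)\le\theta r^3+C$ for all $r\ge0$. Since $\Delta_k^2r_k^3=W_k$, this
proves \eqref{eq:drift}.
\end{proof}

The global convergence theorem of \cite[Section~3.2]{mpsub} now follows by
summation.

\begin{theorem}[Global convergence]
\label{thm:main}
Under Assumption~\ref{ass:smooth}, for every choice of the parameters in
Algorithm~\ref{alg:mpsub},
\[
\lim_{k\to\infty}\norm{\nabla f(\bx_k)}=0\qquad\text{almost surely}.
\]
\end{theorem}

\begin{proof}
Since $W_0$ is a constant, \eqref{eq:drift} shows by induction that every
$\E W_k$ is finite. Take expectations in \eqref{eq:drift}, sum over $k<N$, and
apply Lemma~\ref{lem:radii}. This gives
$\sum_{k\le N}\E W_k\le W_0+\theta\sum_{k\le N}\E W_k+CS$. By monotone
convergence,
\begin{equation}
\label{eq:sum}
\E\sum_{k=0}^\infty W_k\le M:=\frac{W_0+CS}{1-\theta}<\infty .
\end{equation}
So $\sum_kW_k$ converges almost surely, and on that event
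$\norm{\nabla f(\bx_k)}^3=\Delta_kW_k\le\Delta_{\max}W_k\to0$.
\end{proof}

The bound \eqref{eq:sum} also carries quantitative information that is not in
\cite{mpsub}.

\begin{corollary}[Square-summable gradients]
\label{cor:rate}
With $K=M^{2/3}S^{1/3}$,
\[
\E\sum_{k=0}^\infty\norm{\nabla f(\bx_k)}^2\le K .
\]
In particular, for each $\varepsilon>0$, the expected number of indices $k$
with $\norm{\nabla f(\bx_k)}>\varepsilon$ is at most $K\varepsilon^{-2}$.
\end{corollary}

\begin{proof}
We have $\norm{\nabla f(\bx_k)}^2=W_k^{2/3}(\Delta_k^2)^{1/3}$. Apply
H\"older's inequality to $\E\sum_k$, and then \eqref{eq:sum} and
Lemma~\ref{lem:radii}. Each index counted in the last claim contributes more
than $\varepsilon^2$ to the sum.
\end{proof}

Expected bounds of order $\varepsilon^{-2}$ on the \emph{first} time that the
gradient norm falls below $\varepsilon$ are known for related methods
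\cite{bcms,cx,dsc}. Corollary~\ref{cor:rate} also counts all later iterations
at which the norm exceeds $\varepsilon$.

\section{Comparison with the Earlier Proof}
\label{sec:comparison}

The proof in \cite{mpsub} and the proof above rest on essentially the same
deterministic estimates. From there, \cite{mpsub} proceeds in five steps:
\begin{enumerate}
\item[(a)] a good-frame event is constructed whose probability exceeds a
threshold depending on $\gamma_1$ and $\gamma_2$;
\item[(b)] the strong law for martingale differences is used to control
$\log\Delta_k$, which gives a subsequence of gradients tending to zero;
\item[(c)] the radii are summed over the good iterations with large gradient,
and a second probabilistic result extends this to all iterations with large
gradient;
\item[(d)] moment bounds on the frames transfer decay and summability from the
radii to the step lengths;
\item[(e)] a crossing argument passes from the subsequence to the whole
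sequence.
\end{enumerate}
Steps (b), (c), and (e) form the scheme of \cite{bsv}. All five are replaced
here by Proposition~\ref{prop:drift} and the summation \eqref{eq:sum}. No
crossing argument is needed because \eqref{eq:drift} holds at every iteration,
whatever the size of the gradient. The unbounded directions and the accepted
but unsuccessful steps need no separate treatment, as \eqref{eq:pathwise}
covers both.

\section{Conclusion}
\label{sec:conclusion}

The almost-sure convergence of \texttt{MpSub} follows from one contraction
inequality for $\norm{\nabla f(\bx_k)}^3/\Delta_k$. The argument covers all
$n\ge1$ and $p\ge2$, imposes no relation between $\gamma_1$ and $\gamma_2$, and
shows in addition that the gradients are square-summable in expectation.

The proof uses the fact that the probability of expansion tends to one as
$r_k\to\infty$. We therefore make no claim about the setting of \cite{bsv},
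where a model may be accurate with probability only $1/2$. We have not tracked
the dependence of $K$ on $n$ and $p$. As in \cite{mpsub}, the objective is
fixed, and minibatches that change between iterations are not covered.

\end{document}
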